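\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\A}{\mathcal{A}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cmu}{C_\mu}
\newcommand{\eH}{\widehat{H}}
\newcommand{\eI}{\widehat{I}}
\newcommand{\eE}{\widehat{\mathrm{E}}}
\newcommand{\ep}{\widehat{p}}
\newcommand{\Drec}{\Delta^{\mathrm{rec}}}

\begin{document}

\title{The Price of Statistical Complexity: Over-Fitting and Structural Risk
Minimization for Causal-State Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much a finite-state predictor with deterministic transitions
can over-fit a time series, as a function of its statistical complexity.
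Complexity is the entropy of the predictor's state frequencies on the sample,
and the number of states is unrestricted. Consider a stationary ergodic process
on $k$ symbols, with entropy rate $h$ and finite statistical complexity $\Cmu$.
The best predictor of complexity at most $C>\Cmu$ exceeds the true
log-likelihood of $N$ observations by $(h+o(1))(C-\Cmu)N/\log N$ bits, under a
tail condition which all irreducible finite hidden Markov models satisfy.
Without that condition the coefficient lies between $h$ and $\log k$. We show
that a penalty of $\lambda N/\log N$ per bit of complexity, with
$\lambda>\log k$, gives a strongly consistent estimate of $\Cmu$, finite or
infinite, for \emph{every} stationary ergodic process. No $\lambda<\log k$ does
so. For processes with finitely many causal states and no forbidden
transitions, allowing only recurrent machines delays over-fitting until a
strictly larger complexity, which is exactly two bits for a fair coin. Finally,
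the minimax excess log-loss over ergodic processes with $\Cmu\le C$ is
asymptotic to $C\log k/\log N$. The results are statistical: we give no
efficient algorithm for the penalized fit.
\end{abstract}

\noindent\textbf{Keywords:} causal states, statistical complexity,
over-fitting, structural risk minimization, minimal penalties, ergodic processes

\section{Introduction}

A method for discovering patterns has to tell the structure of a process from
the accidents of one sample. Computational mechanics offers a measure of
structure: the statistical complexity $\Cmu$, the least amount of information
about the past that an optimal predictor must store
\citep{Grassberger86,CY89,SC01}. It is natural to use the same quantity to
control inference, by accepting a more complex model only if it fits
sufficiently better. To do so one must know how much improvement in fit a bit of
complexity can buy by accident.

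\citet{SSC02} raised this question when they introduced the CSSR algorithm.
They asked for the degree of over-fitting as a function of the number of states
or of $\Cmu$, so that structural risk minimization \citep{Vapnik00} could be
applied. They also remarked that they had no way to estimate $\Cmu$ except by
reconstruction, and their guarantee for reconstruction needs finitely many causal
states, each identified by some finite word. For the number of states, upper
bounds on over-fitting follow from counting machines. For $\Cmu$ they do not.
Entropy is insensitive to rare states, and a machine of bounded complexity can
use on the order of $N/\log N$ states on a sample of length $N$.

Here we answer the question for $\Cmu$. Under a mild tail condition, the first
$\Cmu$ bits of complexity are needed to predict the process and buy no
over-fitting to leading order, while each further bit buys $hN/\log N$ bits of
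spurious log-likelihood (Theorem~\ref{thm:law}). This identifies the smallest
workable penalty. It also shows that penalizing complexity estimates $\Cmu$ for
all stationary ergodic processes, with no assumption about the number of states,
synchronization, history length or mixing (Theorem~\ref{thm:srm}).

We begin with definitions, and then prove the over-fitting law. We next apply it
to estimation, and show that the same rate limits every possible method of
prediction. After that we study recurrent machines, the kind CSSR reports, and
find a second threshold. We close by comparing the results with earlier work and
listing what remains open.

\section{Causal States and Fitted Machines}

Let $(X_t)_{t\in\mathbb Z}$ be a stationary ergodic process with law $\Prob$
over an alphabet $\A$ of $k\ge2$ symbols. Write $X_i^j$ for $X_i\cdots X_j$.
Logarithms are to base two. The standard inequalities (A1)--(A5) are listed in
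the appendix.

The \emph{causal state} $\sigma_t$ is the conditional law of
$X_{t+1}X_{t+2}\cdots$ given $X_{-\infty}^t$. We write $\sigma(w)$ for the
probability that the law $\sigma$ gives to futures beginning with the word $w$.
The pair $(\sigma_t,X_t)$ is stationary and ergodic. Almost surely
\[
\sigma_{t+1}(w)=\sigma_t(X_{t+1}w)/\sigma_t(X_{t+1}),
\]
so the current causal state and the next symbol determine the next causal state.
The states with these transitions form the \emph{$\epsilon$-machine}. The entropy
rate is $h=\E[-\log\sigma_0(X_1)]$. The \emph{statistical complexity} is
$\Cmu=H[\sigma_0]$, taken to be infinite if the law of $\sigma_0$ is not purely
atomic. When it is purely atomic we write $\pi$ for its mass function.

\subsection{Likelihood, Complexity, and Over-Fitting}

Given the data, let $U$ be uniform on $\{0,\dots,N-1\}$. Hats denote
probabilities, expectations and entropies computed over $U$ alone.

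\begin{definition}
A \emph{machine} $M$ on $X_1^N$ is a sequence of states $s_0,\dots,s_N$ such
that $s_{t+1}=\delta(s_t,X_{t+1})$ for some function $\delta$. Its
\emph{complexity}, \emph{loss} and \emph{gain} are
\[
c(M)=\eH[s_U],\qquad \ell(M)=\eH[X_{U+1}\mid s_U],\qquad
G(M)=-N\ell(M)-\log\Prob(X_1^N).
\]
The \emph{degree of over-fitting} at complexity $C\ge0$ is
$\Delta_N(C)=\max\{G(M):c(M)\le C\}$.
\end{definition}

We give each state its empirical distribution of next symbols. These are the
maximum-likelihood values, and the resulting likelihood is $2^{-N\ell(M)}$. So
$G(M)$ is the amount by which $M$ appears to beat the truth. Where the data leave
$\delta$ or a next-symbol distribution undefined, we complete it arbitrarily. Up
to renaming of states there are finitely many machines on a sample, and all have
$c(M)\le\log N$.

If $s_N=s_0$, the state frequencies are exactly stationary for the fitted
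transition probabilities. In general it is essential to measure complexity on the
sample. A model could hold the whole sample in a chain of states entered with
probability $N^{-2}$. Its stationary entropy would tend to zero, yet it would
give the sample a probability of order at least $N^{-2}$.

The \emph{causal machine} $M^\circ$ has $s_t=\sigma_t$. The ratio
$\Prob(X_1^N)/\sigma_0(X_1^N)$ is a nonnegative supermartingale, so it is almost
surely bounded. Hence, by (A1),
\begin{equation}\label{eq:true}
N\ell(M^\circ)\le-\sum_{t<N}\log\sigma_t(X_{t+1})\le-\log\Prob(X_1^N)+O(1),
\end{equation}
and $G(M^\circ)\ge-O(1)$. If $\Cmu<\infty$, (A1) and the ergodic theorem give
\begin{equation}\label{eq:truec}
c(M^\circ)\le-\frac1N\sum_{t<N}\log\pi(\sigma_t)\longrightarrow\Cmu .
\end{equation}
By the Shannon--McMillan--Breiman theorem, uniformly over machines,
\begin{equation}\label{eq:smb}
G(M)/N=h-\ell(M)+o(1).
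\end{equation}

\subsection{Typical Words}

\begin{definition}
Let $h^+$ be the infimum of those $a>0$ for which there are sets
$\T_L\subseteq\A^L$ with
\[
|\T_L|\le2^{aL}\quad\text{and}\quad\sum_L L\,\Prob(X_1^L\notin\T_L)<\infty .
\]
\end{definition}

Always $h\le h^+\le\log k$. The tail condition mentioned above is $h^+=h$.

It holds for every hidden Markov model whose hidden chain is finite and
irreducible, and so for every process with finitely many causal states. To see
this, choose $j$ with $H[X_{j+1}\mid X_1^j]<h+\varepsilon$. Let $\T_L$ consist of
the words of positive probability with
$-\sum_{t=j+1}^L\log\Prob(x_t\mid x_{t-j}^{t-1})\le L(h+2\varepsilon)$. There are
at most $k^j2^{L(h+2\varepsilon)}$ such words. The remaining words have
exponentially small probability, by large deviations for finite Markov chains.

\section{The Degree of Over-Fitting}

\begin{theorem}[Over-fitting law]\label{thm:law}
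For every stationary ergodic process the following hold almost surely.
\begin{enumerate}
\item[(a)] If $0\le C<\Cmu$, then $\limsup_N\Delta_N(C)/N<0$.
\item[(b)] If $\Cmu<\infty$, $\liminf C_N>\Cmu$, and $C_N\le\log N$ for large
$N$, then
\[
h-o(1)\ \le\ \frac{\log N}{N}\cdot\frac{\Delta_N(C_N)}{C_N-\Cmu}\ \le\ h^++o(1).
\]
\end{enumerate}
In particular, if $h^+=h$ and $C>\Cmu$ is fixed,
\[
\Delta_N(C)=(h+o(1))\,(C-\Cmu)\,\frac{N}{\log N}.
\]
\end{theorem}

The lower bound will come from memorizing part of the sample. For the upper
bound we divide a machine's complexity into two parts. Let $\phi$ keep the
$\lfloor\log N\rfloor$ most frequent states distinct and give all other states
one common label. The \emph{core complexity} is
\[
c_0(M)=\eH[\phi(s_U)],\qquad\text{so that}\qquad
c(M)-c_0(M)=\eH[s_U\mid\phi(s_U)].
\]
We show that only $c-c_0$ can pay for over-fitting at the scale $N/\log N$. We
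then show that a machine of bounded complexity which fits well must have
$c_0\ge\Cmu-o(1)$.

\subsection{Only Rare States Over-Fit}

Merging states destroys determinism, but it leaves a hidden Markov model with few
parameters, and such a model cannot over-fit by much. If this model emits $L$
symbols at a time, the information lost in merging has to be paid for only once
per block. The resulting inequality holds at every sample size, and does not even
need stationarity.

\begin{proposition}\label{prop:master}
Let $X_1^N$ have any law $\Prob$. Fix integers $K\ge1$ and $1\le L\le N/2$, a set
$\T\subseteq\A^L$, and $\alpha\in(0,1)$. Let $B$ be the number of
$t\in\{0,\dots,N-L\}$ with $X_{t+1}^{t+L}\notin\T$. With probability at least
$1-\alpha$, every machine $M$ and every map $\phi$ from its states to
$\{1,\dots,K\}$ satisfy
\begin{multline*}
G(M)\le\frac NL\,\eH[s_U\mid\phi(s_U)]+(B+2L)\log k\\
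+K^2(|\T|+1)\log(N+1)+\log\frac{KL}{\alpha}.
\end{multline*}
\end{proposition}

\begin{proof}
Put $I=\{0,\dots,N-L\}$, $W_t=X_{t+1}^{t+L}$ and $y_t=\phi(s_t)$. For
$w\in\A^L$, let $\bar w=w$ if $w\in\T$, and let $\bar w=*$ otherwise. Let
$q(v,y'\mid y)$ be the empirical conditional law of $(\bar W_t,y_{t+L})$ given
$y_t$, over $t\in I$, with a fixed default for labels that do not occur. It is
determined by $K^2(|\T|+1)$ counts, each between $0$ and $N$.

Define a second kernel $q'$ as follows. Given $y$, draw a state $s$ from
$\ep(s\mid y)$, the empirical law of $s_U$ given $\phi(s_U)=y$. Let the fitted
machine generate $L$ symbols $w$ from $s$, and report $\bar w$ together with the
label of the state reached. Since transitions are deterministic,
\[
q'(\bar W_t,y_{t+L}\mid y_t)\ \ge\ \ep(s_t\mid y_t)
\prod_{u=t}^{t+L-1}\ep(X_{u+1}\mid s_u).
\]
Multiply over $t\in I$. Each index $u$ occurs at most $L$ times, and every factor
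is at most one. The empirical kernel $q$ has at least the likelihood of $q'$, so
\[
\prod_{t\in I}q(\bar W_t,y_{t+L}\mid y_t)\ \ge\
2^{-N\eH[s_U\mid\phi(s_U)]}\;2^{-LN\ell(M)}.
\]
Multiply each of the $B$ factors having $\bar W_t=*$ by $k^{-L}$, and group the
factors by the residue of $t$ modulo $L$. For some residue $r$ the product is at
least the geometric mean over residues, and hence at least
\[
\Pi=k^{-B}\,2^{-(N/L)\eH[s_U\mid\phi(s_U)]}\;2^{-N\ell(M)}.
\]

Now define a law $Q_{q,r,y}$ on $\A^N$. It emits $r$ uniform symbols. Starting
from the hidden label $y$, it then draws successive blocks and labels from $q$,
replacing each $*$ by $L$ uniform symbols. The last fewer than $L$ symbols are
uniform. Keeping only the hidden path $y_r,y_{r+L},\dots$ shows that
$Q_{q,r,y_r}(X_1^N)\ge k^{-2L}\Pi$.

All these laws belong to a list, fixed in advance, of length at most
$Z=KL(N+1)^{K^2(|\T|+1)}$. For each $Q$ on the list,
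$\E[Q(X_1^N)/\Prob(X_1^N)]\le1$. By Markov's inequality and a union bound, with
probability at least $1-\alpha$ none of these ratios exceeds $Z/\alpha$. Taking
logarithms in $k^{-2L}\Pi\le(Z/\alpha)\Prob(X_1^N)$ gives the claim.
\end{proof}

\begin{corollary}\label{cor:fringe}
For a stationary ergodic process, almost surely, for every $a>h^+$ and uniformly
over machines,
\begin{equation}\label{eq:fringe}
G(M)\le\frac{N}{\log N}\Bigl(a\,\bigl(c(M)-c_0(M)\bigr)+o(1)\Bigr).
\end{equation}
\end{corollary}

\begin{proof}
It suffices to treat rational $a$. Take sets $\T_L$ for some $a'\in(h^+,a)$.
Apply Proposition~\ref{prop:master} with $L=\lceil(\log N)/a\rceil$,
$K=\lfloor\log N\rfloor+1$ and $\alpha=N^{-2}$. By Borel--Cantelli its conclusion
holds for all large $N$. We have $N/L\le aN/\log N$ and $|\T_L|=O(N^{a'/a})$, so
it remains to show that $B=o(N/\log N)$.

Let $B_L$ count the $t$ with $0\le t\le 2^{aL}-1$ and
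$X_{t+1}^{t+L}\notin\T_L$. The series $\sum_L L\,2^{-aL}B_L$ has finite
expectation, so its terms tend to zero almost surely. Since
$N\le2^{aL}\le2^aN$, we get $B\le B_L=o(N/\log N)$.
\end{proof}

\subsection{Frequent States Must Resolve the Causal States}

An exactly optimal predictor refines the causal states \citep{SC01}. We need a
version of this for machines that are chosen after seeing the data, and that are
only nearly optimal on those data. Write $\ep(w\mid s)$ for the empirical
probability that $X_{U+1}^{U+|w|}=w$ given $s_U=s$. (The analysis may refer to
symbols outside the sample.)

\begin{proposition}\label{prop:rigid}
For a stationary ergodic process, the following holds almost surely. Let $M_N$ be
any machines, defined along any infinite set of sample sizes, with $c(M_N)$
bounded and $\limsup\ell(M_N)\le h$. Then
\begin{enumerate}
\item[(i)] $\eE\,|\ep(w\mid s_U)-\sigma_U(w)|\to0$ for every word $w$;
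\item[(ii)] $\liminf c_0(M_N)\ge\Cmu$, and in particular $\Cmu<\infty$;
\item[(iii)] $\eH[\sigma_U]\to\Cmu$ and $\eH[\sigma_U\mid s_U]\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use the ergodic theorem for countably many functions of the process, none of
which involves the machines. So a single null set serves for all sequences $M_N$.

For fixed $m$ and $n$, and uniformly over all machines,
\begin{equation}\label{eq:sub}
\eH[X_{U+1}^{U+nm}\mid s_U]\le n\,\eH[X_{U+1}^{U+m}\mid s_U]+o(1).
\end{equation}
Indeed, run the machine on past time $N$. The state $s_{U+im}$ is a function of
$s_U$ and $X_{U+1}^{U+im}$. The chain rule therefore bounds the left side by
$\sum_{i<n}\eH[X_{U+im+1}^{U+im+m}\mid s_{U+im}]$. The laws of $U$ and $U+im$
share a common part of mass $1-im/N$, so (A4) gives (\ref{eq:sub}).

(i) Fix $m$ and $j$, and put $F=X_{U+1}^{U+m}$ and $V=X_{U-j+1}^U$. We estimate
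three conditional entropies of $F$. First, (\ref{eq:sub}) for blocks of length
one gives
\[
\eH[F\mid s_U]\le m\,\ell(M_N)+o(1)\le mh+o(1).
\]
Second, the pairs $(s_t,X_{t-j+1}^t)$ also form a machine, of complexity at most
$c(M_N)+j\log k$. Applying (\ref{eq:sub}) to it gives
\[
n\,\eH[F\mid s_U,V]\ge\eH[X_{U+1}^{U+nm}]-c(M_N)-j\log k-o(1).
\]
The first term on the right tends to $H[X_1^{nm}]\ge nmh$. Since $c(M_N)$ is
bounded and $n$ is arbitrary, $\liminf\eH[F\mid s_U,V]\ge mh$. Third,
\[
\eH[F\mid V]\to H[X_1^m\mid X_{-j+1}^0]=mh+\gamma_j,
\]
where $\gamma_j\to0$ as $j\to\infty$.

Consequently $\eI[F;V\mid s_U]\to0$ and $\limsup\eI[F;s_U\mid V]\le\gamma_j$.
Compare both $\ep(\cdot\mid s_U)$ and $\ep(\cdot\mid V)$ with
$\ep(\cdot\mid s_U,V)$, as laws on $\A^m$. By (A2),
\[
\limsup\eE\,\|\ep(\cdot\mid s_U)-\ep(\cdot\mid V)\|_1\le\sqrt{2\gamma_j}.
\]
By the ergodic theorem and (A2) again,
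\[
\eE\,\|\ep(\cdot\mid V)-\sigma_U\|_1\to
\E\,\|\Prob(\cdot\mid X_{-j+1}^0)-\sigma_0\|_1\le\sqrt{2\gamma_j}.
\]
Letting $j\to\infty$ proves (i).

(ii) For each word $w$, choose a countable dense set of numbers $u$ with
$\Prob(\sigma_0(w)=u)=0$. List all the questions ``is $\sigma(w)>u$?'', and let
$\psi_i(\sigma)$ record the answers to the first $i$ of them. The questions
generate the Borel sets of laws, so $H[\psi_i(\sigma_0)]\uparrow\Cmu$, whether
or not $\Cmu$ is finite.

Fix $i$, and guess $\psi_i(\sigma_t)$ by putting the same questions to
$\ep(\cdot\mid s_t)$. An error requires, for one of the $i$ questions, that
\[
|\sigma_t(w)-u|\le\varepsilon\quad\text{or}\quad
|\ep(w\mid s_t)-\sigma_t(w)|>\varepsilon.
\]
Let $N\to\infty$, and then let $\varepsilon\to0$ through the rationals. The
ergodic theorem and (i) show that the frequency of errors tends to zero.

Each state merged by $\phi$ has frequency at most $1/\log N$. Together these
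states therefore have frequency at most $c(M_N)/\log\log N$, which tends to zero.
So $\psi_i(\sigma_U)$ can also be guessed from $\phi(s_U)$ with vanishing error,
and (A3) gives $\eH[\psi_i(\sigma_U)\mid\phi(s_U)]\to0$. Thus
$\liminf c_0(M_N)\ge H[\psi_i(\sigma_0)]$ for every $i$.

(iii) We have $\eH[\sigma_U]\ge\eH[\psi_i(\sigma_U)]\to H[\psi_i(\sigma_0)]$.
Together with (\ref{eq:truec}), this gives $\eH[\sigma_U]\to\Cmu$. Also
\[
\eH[\sigma_U\mid s_U]\le\eH[\psi_i(\sigma_U)\mid s_U]
+\eH[\sigma_U]-\eH[\psi_i(\sigma_U)].
\]
The right side tends to $\Cmu-H[\psi_i(\sigma_0)]$, which is arbitrarily small.
\end{proof}

\subsection{Proof of the Over-Fitting Law}\label{sec:proof}

If (a) failed, there would be machines, along a subsequence, with $c\le C$ and
$G\ge-o(N)$. By (\ref{eq:smb}) they would have $\limsup\ell\le h$.
Proposition~\ref{prop:rigid}(ii) would then give $C\ge\Cmu$.

For the upper bound in (b), let $M_N$ attain $\Delta_N(C_N)$. By
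(\ref{eq:truec}) the causal machine is eventually admissible. So
$G(M_N)\ge-O(1)$, and $\limsup\ell(M_N)\le h$. Along any subsequence where $C_N$
is bounded, Proposition~\ref{prop:rigid} gives $c-c_0\le C_N-\Cmu+o(1)$. Along
any subsequence where $C_N\to\infty$, we have $c-c_0\le(1+o(1))(C_N-\Cmu)$. In
both cases Corollary~\ref{cor:fringe} gives the bound.

For the lower bound, fix $\varepsilon\in(0,1)$ and put
\[
T=\bigl\lfloor(1-\varepsilon)N(C_N-\Cmu)/\log N\bigr\rfloor,\qquad\theta=T/N.
\]
The \emph{memorizing machine} has a new state for each $t<T$, and has
$s_t=\sigma_t$ for $t\ge T$. Apply (A1) with mass $1/N$ on each new state and
mass $(1-\theta)\pi(\sigma)$ on each causal state. Using (\ref{eq:truec}) and
$-(1-\theta)\log(1-\theta)\le2\theta$, we get
\[
c\le\theta(\log N+2)+\Cmu+o(1),
\]
which is below $C_N$ for large $N$. The machine loses nothing on the first $T$
symbols. By (A1) and (\ref{eq:true}),
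\[
G\ge-\sum_{t<T}\log\sigma_t(X_{t+1})-O(1)=(h+o(1))\,T.
\]
Letting $\varepsilon\to0$ completes the proof of Theorem~\ref{thm:law}.\qed

\section{Reliability and Optimal Rates}

\subsection{Choice of the Penalty}

Given $\lambda_N\ge0$, let $\widehat M_N$ be any machine that minimizes
\begin{equation}\label{eq:srm}
\ell(M)+\frac{\lambda_N}{\log N}\,c(M).
\end{equation}
This criterion depends only on the data. It involves no history length and no
bound on the number of states.

\begin{theorem}[Minimal penalty]\label{thm:srm}
For every stationary ergodic process the following hold almost surely.
\begin{enumerate}
\item[(a)] Suppose $\liminf\lambda_N>h^+$ and $\lambda_N=o(\log N)$. Then
\[
c(\widehat M_N)\to\Cmu\in[0,\infty]\quad\text{and}\quad\ell(\widehat M_N)\to h.
\]
If $\Cmu<\infty$, the states of $\widehat M_N$ also satisfy
$\eH[s_U\mid\sigma_U]+\eH[\sigma_U\mid s_U]\to0$.
\item[(b)] Suppose $\limsup\lambda_N<h$. Then
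$\liminf c(\widehat M_N)/\log N>0$. If moreover $h^+=h$, then
$c(\widehat M_N)/\log N\to1$ and $\ell(\widehat M_N)\to0$.
\end{enumerate}
Hence every constant $\lambda>\log k$ gives a strongly consistent estimator of
$\Cmu$ for all stationary ergodic processes on $\A$, and no constant
$\lambda<\log k$ does.
\end{theorem}

\begin{proof}
Write $c$, $c_0$ and $\ell$ for the values at $\widehat M_N$, and put
$u=c/\log N\le1$. By (\ref{eq:smb}) and (\ref{eq:fringe}), for every $a>h^+$,
\begin{equation}\label{eq:line}
\ell\ge h-au-o(1).
\end{equation}

(a) Choose $h^+<a<\lambda_0<\liminf\lambda_N$. The machine that stores the last
$j$ symbols has complexity at most $j\log k$, and its loss tends to
$H[X_{j+1}\mid X_1^j]$. Comparing with it for each $j$ gives
$\limsup(\ell+\lambda_Nu)\le h$. With (\ref{eq:line}) this forces $u\to0$ and
$\ell\to h$. Proposition~\ref{prop:rigid}, applied along any subsequence where
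$c$ is bounded, now gives $\liminf c\ge\Cmu$. This settles the case
$\Cmu=\infty$.

If $\Cmu<\infty$, compare with $M^\circ$. By (\ref{eq:true}) and
(\ref{eq:truec}),
\[
G(\widehat M_N)\ge\frac{\lambda_NN}{\log N}\bigl(c-\Cmu-o(1)\bigr)-O(1).
\]
Combining this with (\ref{eq:fringe}) yields
\[
c-\Cmu\le\frac{a}{\lambda_0}\,(c-c_0)+o(1).
\]
Since $a/\lambda_0<1$ and $c_0\ge0$, the complexity $c$ is bounded. So
Proposition~\ref{prop:rigid} applies, and $c_0\ge\Cmu-o(1)$. Substituting this
back gives $\limsup c\le\Cmu$. Part (iii) of the proposition gives
$\eH[\sigma_U\mid s_U]\to0$, and then
$\eH[s_U\mid\sigma_U]=c+\eH[\sigma_U\mid s_U]-\eH[\sigma_U]\to0$.

(b) The machine whose states are all distinct has loss $0$ and complexity
$\log N$. So $\ell\le\lambda_N(1-u)$. With (\ref{eq:line}) this gives
\[
u\ge\frac{h-\lambda_N-o(1)}{a-\lambda_N},
\]
which is bounded away from zero. If $h^+=h$, let $a\downarrow h$ to get $u\to1$,
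and hence $\ell\to0$.

The last assertion follows because $h^+\le\log k$ always, while uniform
independent symbols have $h=\log k$ and $\Cmu=0$.
\end{proof}

When $\Cmu<\infty$, part (a) recovers the architecture too. Match each causal
state with the fitted state that most often accompanies it, and match fitted
states with causal states in the same way. By (A3), both matchings err at only
$o(N)$ times. So the visits to any fixed causal state and the visits to its match
differ at only $o(N)$ times. Every fixed transition of the $\epsilon$-machine has
positive frequency. It therefore eventually appears between the matched states,
and its fitted probability converges to the true one.

\subsection{A Confidence Region}

Proposition~\ref{prop:rigid} also gives an estimate that needs no penalty. Let
$Q$ be a universal measure on infinite sequences, meaning that
$-N^{-1}\log Q(X_1^N)\to h$ almost surely for every stationary ergodic process.
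A suitable mixture of Markov models of all orders is an example \citep{Ryabko88}.

\begin{corollary}\label{cor:conf}
Let $\mathcal R_N=\{M:2^{-N\ell(M)}\ge\alpha\,Q(X_1^N)\}$, where
$\alpha\in(0,1)$. For every stationary ergodic process, with probability at least
$1-\alpha$, the causal machine lies in $\mathcal R_N$ for all $N$, and
$\min_{M\in\mathcal R_N}c(M)\to\Cmu$.
\end{corollary}

\begin{proof}
Coverage follows from (A5), applied to $Q(X_1^N)/\sigma_0(X_1^N)$. On the event
of coverage, (\ref{eq:truec}) bounds the upper limit by $\Cmu$. Members of
$\mathcal R_N$ have $\ell\le h+o(1)$, so Proposition~\ref{prop:rigid} bounds the
lower limit.
\end{proof}

\subsection{The Best Possible Rate of Prediction}

Theorem~\ref{thm:srm} says that a penalty valid for all processes must charge
$\log k/\log N$ per symbol for each bit of complexity. The same quantity governs
prediction on new data, whatever method is used. Define
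\[
R_N(C)=\inf_Q\ \sup_{\Prob:\ \Cmu\le C}
\Bigl(\E\bigl[-\log Q(X_{N+1}\mid X_1^N)\bigr]-h\Bigr),
\]
where $Q$ ranges over all predictors and $\Prob$ over stationary ergodic
processes on $\A$.

\begin{theorem}\label{thm:minimax}
For each fixed $C>0$, $R_N(C)=(1+o(1))\,C\log k/\log N$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $L=\lfloor\log_k(N/\log^3N)\rfloor$. Since
$H[X_1^L]\le\Cmu+Lh$, we have $H[X_{L+1}\mid X_1^L]\le h+C/L$. Let $Q_0$ predict
the first $L$ symbols uniformly, and afterwards use Laplace's rule in each
context of length $L$. On $N+1$ symbols, Laplace's rule loses at most
$k\log(N+2)$ bits per context against any fixed distribution. Thus
\[
\frac{\E[-\log Q_0(X_1^{N+1})]}{N+1}\le h+\frac CL+O(\log^{-2}N).
\]
Predict $X_{N+1}$ by the average of $Q_0(\cdot\mid X_{N-j+1}^N)$ over
$j=0,\dots,N$. By Jensen's inequality and stationarity, its expected loss is at
most the left side above.

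\emph{Lower bound.} Let $b=\lceil\log_kN\rceil$. Let $z$ be a table assigning a
word of length $b^2$ to each address in $\A^b$. Consider the following generator.
In an idle state it emits $0$ and stays, or emits $1$ and becomes active. When
active, it emits $b$ uniform symbols, then the entry of $z$ at that address, and
then returns to idle. An active state records the part of the address emitted so
far, or the whole address and the position in the entry. Choose the probability
of becoming active so that the stationary probability of being active is
$\theta=(C-\varepsilon)/\log N$, where $0<\varepsilon<C$.

The generator is irreducible and has deterministic transitions. Its stationary
output is therefore ergodic, and its entropy rate is the conditional entropy of a
symbol given the state. That rate does not depend on $z$.
Proposition~\ref{prop:rigid}, applied to the generator's own state sequence,
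bounds $\Cmu$ by the entropy of its state. So
\[
\Cmu\le H_2(\theta)+\theta\log\bigl(k^b(b^2+1)\bigr)=C-\varepsilon+o(1).
\]

Draw $z$ uniformly, and reveal the generator's states at times $0,\dots,N$ to the
predictor. These states are independent of $z$. With probability $\theta b/(b+1)$,
the symbol $X_{N+1}$ is part of a table entry. The sample meets at most $N/b^2+2$
active periods, and their addresses are independent and uniform. So, with
conditional probability at least $1-(N/b^2+2)k^{-b}=1-o(1)$, the current address
has not been used before. In that case $X_{N+1}$ is uniform given everything
revealed, although it is determined by $z$ and the state. In every other case the
conditional entropy of $X_{N+1}$ is at least its value given $z$ and the state.
Hence the excess loss, averaged over $z$, is at least $(1-o(1))\,\theta\log k$.
\end{proof}

The optimal predictor here is an average of Markov predictors of a single order.
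So a bound on $\Cmu$ alone gives causal-state methods no advantage in the leading
term of the worst-case risk.

\section{Recurrent Machines}

The memorizing machine of Section~\ref{sec:proof} uses transient states, which
CSSR would discard. It is therefore important to know whether excluding
transients prevents over-fitting. Call a machine \emph{recurrent} if the graph of
the transitions it uses on the sample is strongly connected. Let $\Drec_N(C)$ be
the largest gain among recurrent machines with $c(M)\le C$. In this section the
process has finitely many causal states, and every symbol of $\A$ has positive
probability.

A recurrent machine needs a way back into its memorized states, and it must take
that way very rarely. If the process forbids some transition, the way back can be
placed there at no cost. Otherwise the machine has to watch for a rare event,
and doing so uses complexity. The next definition measures how much.

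\begin{definition}
Suppose $\sigma(a)>0$ for all causal states $\sigma$ and symbols $a$. A
\emph{splitting} is a countable set $R$, with a map $\delta:R\times\A\to R$ and a
map $f$ from $R$ to the causal states, satisfying two conditions.
\begin{enumerate}
\item The causal state $f(\delta(r,a))$ is the successor of $f(r)$ on $a$.
\item The chain that moves from $r$ to $\delta(r,a)$ with probability $f(r)(a)$
is irreducible and positive recurrent.
\end{enumerate}
Write $\pi_R$ for its stationary law. Let $C^*$ be the infimum of $H[\pi_R]$ over
all \emph{infinite} splittings.
\end{definition}

\begin{theorem}\label{thm:rec}
Let the process be stationary and ergodic, with finitely many causal states, and
let every symbol have positive probability.
\begin{enumerate}
\item[(a)] Suppose $\sigma(a)=0$ for some causal state $\sigma$ and symbol $a$.
Then for every $C>\Cmu$, almost surely,
$\frac{\log N}{N}\Drec_N(C)\to h\,(C-\Cmu)$.
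\item[(b)] Otherwise $\Cmu<C^*<\infty$, and
\begin{align*}
\Drec_N(C)&=O(\log\log N)&&\text{almost surely, if }\Cmu<C<C^*,\\
\tfrac{\log N}{N}\,\Drec_N(C)&\to h\,(C-C^*)&&\text{in probability, if }C>C^*.
\end{align*}
\item[(c)] For independent symbols whose least probability is $p$,
$C^*=H_2(p)/(1-p)$.
\end{enumerate}
\end{theorem}

The proof occupies the next three subsections.

\subsection{Forbidden Transitions and the Value of $C^*$}

\emph{Proof of (a).} The upper bound is Theorem~\ref{thm:law}, since $h^+=h$. For
the lower bound, fix times $0<t_1<t_2$ with $X_{t_1+1}=a$ and
$X_{t_2+1}\ne X_1$. In the memorizing machine, replace $s_{t_1}$ by the causal
state $\sigma$ that forbids $a$, and replace $s_{t_2}$ by $s_0$. Transitions
remain deterministic, because each reused state is followed by a symbol that
follows it nowhere else. Only boundedly many counts change, each by one, so $Nc$
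and $N\ell$ change by $O(\log N)$. Since $T=o(N)$, every transition of the
$\epsilon$-machine is eventually used between times $T$ and $N$. There is
therefore a path from $s_N$ to $\sigma=s_{t_1}$, and on to $s_{t_2}=s_0$. So the
machine is recurrent.\qed

\medskip
From now on let $p>0$ and $\rho<1$ be the least and greatest values of
$\sigma(a)$.

\medskip
\emph{Proof that $\Cmu<C^*<\infty$.} Pair $\sigma_t$ with the length of the
current run of a fixed symbol. The pair is a stationary ergodic Markov chain with
infinitely many states, and the run length has geometric tails. So it gives an
infinite splitting of finite entropy.

Now take any infinite splitting, and select a most probable state above each
causal state. Let $e$ be the total mass of the unselected states, and let
$\pi_{\min}=\min_\sigma\pi(\sigma)$. Each selected state has mass at least
$\pi_{\min}-e$, and by irreducibility some transition leaves the selected set.
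Hence $e\ge p(\pi_{\min}-e)$, so $e\ge p\pi_{\min}/2$. By (A3),
$H[\pi_R]-\Cmu\ge e\ge p\pi_{\min}/2$.\qed

\medskip
\emph{Proof of (c).} The run length of the least likely symbol has masses
$g_j=(1-p)p^{j-1}$ for $j\ge1$, and entropy $H_2(p)/(1-p)$. Conversely, list the
masses of any infinite splitting as $\pi_1\ge\pi_2\ge\cdots$. Some transition
leaves the first $j$ states, so $\pi_{j+1}\ge p\pi_j$ for every $j$. Summing
gives $\sum_{i>j}\pi_i\ge p\sum_{i\ge j}\pi_i$, and so
$\sum_{i>j}\pi_i\ge p^j=\sum_{i>j}g_i$. Since $-\log\pi_j$ is nondecreasing,
\[
H[\pi_R]=-\sum_j\pi_j\log\pi_j\ge-\sum_jg_j\log\pi_j\ge H[g].
\]
The last step is (A1).\qed

\subsection{The Upper Bounds}

\begin{proposition}\label{prop:star}
In case (b), the following holds almost surely. Suppose recurrent machines $M_N$
satisfy the hypotheses of Proposition~\ref{prop:rigid}, and their numbers of
states tend to infinity. Then $\liminf c_0(M_N)\ge C^*$.
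\end{proposition}

\begin{proof}
Number the states of $M_N$ in decreasing order of frequency. The states beyond
the first $K$ have total frequency at most $c(M_N)/\log K$, so the frequency
distributions are tight. Let $f_N(i)$ be the causal state that most often
accompanies state $i$. Pass to a subsequence that attains the lower limit, along
which the frequencies converge to a probability distribution $\nu$, each $f_N(i)$
is eventually a constant $f(i)$, and each successor $\delta_N(i,a)$ converges in
$\mathbb N\cup\{\infty\}$.

By Proposition~\ref{prop:rigid}(iii) and (A3), $\sigma_t=f_N(s_t)$ at all but
$o(N)$ times. Suppose $\nu(i)>0$. Part (i) of that proposition then gives
$\ep(a\mid i)\to f(i)(a)$. So the transition $(i,a)$ has limiting frequency
$\nu(i)f(i)(a)>0$. Its target is at least that frequent, and is therefore
eventually a fixed state $\delta(i,a)$ in the support of $\nu$. At most uses of
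the transition, $f_N$ is correct at both ends. Hence $f(\delta(i,a))$ is the
successor of $f(i)$ on $a$.

Counting arrivals at a state $j$ gives
\[
\nu(j)\ge\sum_{(i,a):\ \nu(i)>0,\ \delta(i,a)=j}\nu(i)f(i)(a).
\]
Both sides sum to one over $j$, so equality holds, and $\nu$ is stationary. Its
support is thus a union of closed, irreducible, positive recurrent classes, each
of which is a splitting.

A finite class would be closed under every transition of $M_N$ for large $N$.
That is impossible, since $M_N$ is strongly connected and its size diverges. So
all the classes are infinite, and concavity of entropy gives $H[\nu]\ge C^*$.
Finally, $\liminf c_0(M_N)\ge-\sum_{i\le K}\nu(i)\log\nu(i)$ for every $K$.
\end{proof}

Next, fix a finite transition function and a start state. The pair
$z=(s_t,\sigma_t)$ takes finitely many values. The symbols emitted at successive
visits to $z$ form an initial part of an independent sequence, whose law $p_z$ is
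given by the causal state. Let $N_z$ be the number of visits and $\ep_z$ the
empirical law. Since $\Prob(X_1^N)\ge\pi(\sigma_0)\,\sigma_0(X_1^N)$,
\begin{equation}\label{eq:lil}
G\le-\log\pi(\sigma_0)+\sum_zN_z\,D(\ep_z\|p_z)\le O(\log\log N)
\end{equation}
almost surely. The last step bounds relative entropy by a multiple of squared
distance and uses the law of the iterated logarithm. There are countably many
finite transition functions, and finitely many of each size. So (\ref{eq:lil})
holds for every sequence of machines of bounded size.

Now let $C>\Cmu$, and let $M_N$ attain $\Drec_N(C)$. The causal machine is
eventually recurrent and admissible, so $G(M_N)\ge-O(1)$ and
$\limsup\ell(M_N)\le h$. If $C<C^*$, Proposition~\ref{prop:star} forces the size
of $M_N$ to stay bounded, and (\ref{eq:lil}) gives the first assertion of (b). If
$C>C^*$, use (\ref{eq:lil}) along subsequences of bounded size. Along
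subsequences of diverging size, use Proposition~\ref{prop:star} and
Corollary~\ref{cor:fringe}. Together these give
$\limsup\frac{\log N}{N}\Drec_N(C)\le h(C-C^*)$.

\subsection{The Lower Bound}

We attach a memorized word to a rare state of a splitting. Fix $\varepsilon>0$
with $3\varepsilon<C-C^*$. Take an infinite splitting $R$ with
$H[\pi_R]<C^*+\varepsilon$, and a state $r^*\in R$ of mass $\eta<1/4$. Since $R$
is infinite, $\eta$ can be as small as we like.

Using independent randomness, draw $r_0$ from $\pi_R$ conditioned on
$f(r_0)=\sigma_0$, and put $r_{t+1}=\delta(r_t,X_{t+1})$. Then $(r_t)$ is the
stationary chain of the splitting, and $f(r_t)=\sigma_t$. Let $v$ be a shortest
word leading from $r^*$ to $r_0$. Put
\[
T=\bigl\lfloor N(C-C^*-3\varepsilon)/\log N\bigr\rfloor,\qquad w=vX_1^T.
\]

The machine has states $s_t=(r_t,d_t)$, where the counter $d_t$ records progress
along $w$. It starts at $d_0=|v|$. We set $d_{t+1}=d_t+1$ if all three of the
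following hold: $d_t>0$ or $r_t=r^*$; $d_t<|w|$; and $X_{t+1}=w_{d_t+1}$.
Otherwise $d_{t+1}=0$. Call $(r^*,0)$ the \emph{entrance}. Then $d_t=|v|+t$ for
$t\le T$, and $d_{T+1}=0$. Every later run of the counter starts at the entrance,
and $w$ is known at time $T$. Hence
\begin{equation}\label{eq:depth}
\Prob(d_t=i)\le\eta\rho^i\qquad(t>T,\ i\ge1).
\end{equation}

\emph{Gain.} Put $J=\lceil2\log N/\log(1/\rho)\rceil$. By (\ref{eq:depth}), with
probability tending to one, $d_t<J$ for all $T<t\le N$. The states $s_t$ with
$J\le t<T$ are then visited only once. In (A1), predict perfectly at those states
and use $f(r_t)$ at all the others. With (\ref{eq:true}) this gives
$G\ge(h-o(1))T$.

\emph{Complexity.} We have $c\le\eH[r_U]+\eH[d_U]$, and
$\eH[r_U]\le H[\pi_R]+o(1)$ as in (\ref{eq:truec}). Bound $\eH[d_U]$ by (A1),
with mass $1-2\eta$ on $0$ and mass $\eta2^{-i}+\eta/|w|$ on each
$i=1,\dots,|w|$. The times $t\le T$ contribute at most
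\[
\frac{T+1}{N}\log\frac{|w|}{\eta}\le C-C^*-3\varepsilon+o(1).
\]
By (\ref{eq:depth}), the later times contribute a nonnegative amount whose mean
is at most
\[
\kappa(\eta)=-\log(1-2\eta)+\sum_{i\ge1}\eta\rho^i\,(i-\log\eta).
\]
So $c\le C$ with probability at least $1-\kappa(\eta)/\varepsilon-o(1)$. Note
that $\kappa(\eta)\to0$ as $\eta\to0$.

\emph{Recurrence.} It is enough to find a path of used transitions from $s_N$ to
$s_0$. Put $m=\lceil\log\log N\rceil$. Each statement in this paragraph and the
next holds with probability tending to one. We have $|v|\le m$. By stationarity,
$r_u=r^*$ for some $u\in[N-m,N]$, and by (\ref{eq:depth}) the counter stays below
$m$ on that interval. So the machine is at the entrance at the time
$t^*=u-d_u\ge N-2m$.

During $(T,N/2]$ the chain visits $r^*$ at least $\eta N/3$ times. Each visit
comes fewer than $J$ steps after a visit to the entrance. Choosing greedily, we
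find at least $\sqrt N$ entrance times in $(T,N/2]$, spaced at least $2m$ apart.
These are stopping times. Each is followed by any given word of length $2m$ with
conditional probability at least $p^{2m}=(\log N)^{-O(1)}$. By a union bound over
the $k^{2m}$ words, every word of length $2m$ follows one of them.

Apply this to a word beginning with $X_{t^*+1}^N$. It shows that the state $s_N$
was already visited by time $N/2+2m$, and from that visit the data lead to the
entrance at time $t^*$. Applied to a word beginning with $v$, it gives a used
path from the entrance to $s_0$. So the machine is recurrent.

Letting $\eta\to0$ and then $\varepsilon\to0$ completes the proof of
Theorem~\ref{thm:rec}.\qed

\subsection{Examples: The Fair Coin and the Even Process}

A fair coin has $h=1$, $\Cmu=0$ and $C^*=2$. Unrestricted machines of complexity
$C>0$ over-fit it by $(1+o(1))\,CN/\log N$ bits. Recurrent machines over-fit it
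by only $O(\log\log N)$ bits when $C<2$, and by $(1+o(1))(C-2)N/\log N$ bits, in
probability, when $C>2$.

The even process, the running example of \citet{SSC02}, has $h=2/3$ and
$\Cmu=\log3-2/3$. One of its two states cannot emit a $0$, so recurrence gives no
protection. With or without transients, each bit above $\Cmu$ buys
$(2/3+o(1))N/\log N$ bits of spurious likelihood. With a constant $\lambda>2/3$,
criterion (\ref{eq:srm}) spends all but $o(N)$ of its time in a copy of the two
true states. With $\lambda<2/3$ it reports a complexity near $\log N$ and an
entropy rate near zero.

\section{Comparison with Earlier Work}

\subsection{Methods That Count States}

The guarantees for CSSR \citep{SSC02,SS04} concern finite, synchronizable
$\epsilon$-machines. Later work selects among finite machines by the Bayesian
information criterion \citep{HKS10} or by posterior probability \citep{StC14}, or
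studies their identification from finite summaries and block distributions
\citep{W26,Stable26}. \citet{Kieffer93} gave code-based order estimators for
finite-state classes. \citet{D20} estimates the number of states consistently for
every stationary ergodic process, by finding the smallest machine that competes
with a universal code. Corollary~\ref{cor:conf} borrows that idea, which goes
back to \citet{MGZ89}.

A count of states diverges whenever the $\epsilon$-machine is infinite, even if
$\Cmu$ is small. The associated bounds on over-fitting have order $kn\log(nN)$
for $n$ states \citep{D20}. They say nothing useful when $n$ has order
$N/\log N$, which is the size of the extremal machines here.

\subsection{Methods That Penalize Information}

\citet{SCE10} trade stored information against predictive power, for pasts and
futures of fixed length. \citet{Grassberger17} proposes minimal forecasting
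complexity as a principle of inference. Theorem~\ref{thm:srm} shows that one form
of this principle is valid for all ergodic processes, and finds the weight that
complexity must be given. \citet{Lohr09} proved that $\Cmu$ is lower
semicontinuous in the law of the process. Proposition~\ref{prop:rigid} is a
sample-path relative of that result and of the refinement lemma of \citet{SC01}.
The sudden collapse below a minimal penalty is familiar from Gaussian model
selection \citep{BM07}.

\subsection{Universal Coding}

It is classical that a block or Markov model of length $L$ can imitate a
finite-state model, at a cost per symbol of about $1/L$ times the information in
the state \citep{ZL78,FMG92,SW24}. This is essentially the case $K=1$,
$\T=\A^L$ of Proposition~\ref{prop:master}. It bounds the gain by
$(1+o(1))\,C N\log k/\log N$. That bound charges for the $\Cmu$ useful bits as
well as for the others, and so it does not give consistency at a constant
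$\lambda$. Keeping the frequent states as hidden labels is what removes this
charge. The block length $\log N/h$ comes from \citet{MS94}.

The upper bound in Theorem~\ref{thm:minimax} combines two known devices: the
short-memory bound of \citet{SKLV18} and the averaging of predictors used by
\citet{YB99} and \citet{HJW24}. What the theorem adds is the matching lower
bound, with the exact constant, under a constraint on $\Cmu$.

\section{Conclusion}

\subsection{Future Directions}

Minimizing (\ref{eq:srm}) is a finite problem, but we have no efficient method
for it. The proof of Theorem~\ref{thm:srm}(a) is unchanged for any machine within
$o(\lambda_N/\log N)$ of the minimum, so an approximate search would suffice.

When $h^+>h$ we have only bounded the slope of the over-fitting law, and we have
not treated the critical penalty itself. When $\Cmu=\infty$ the selected
complexity diverges, and it would be useful to know how fast. We have evaluated
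$C^*$ only for independent symbols. Whether it has a closed form for other finite
$\epsilon$-machines is open.

\subsection{Summary}

For an ergodic process with finite $\Cmu$, each bit of complexity beyond $\Cmu$
buys asymptotically between $hN/\log N$ and $h^+N/\log N$ bits of over-fitting.
The two values agree for irreducible finite hidden Markov models. A penalty of
$\lambda N/\log N$ per bit, with $\lambda>\log k$, estimates $\Cmu$ for every
stationary ergodic process, and the constant $\log k$ cannot be lowered. For
finite $\epsilon$-machines, discarding transient states postpones over-fitting
exactly when no transition is forbidden, and then only up to the finite threshold
$C^*$.

\appendix

\section{Information-Theoretic Inequalities}

We use the notation of \citet{CT91}. The function $H_2$ is the binary entropy,
and $D$ is relative entropy.

\begin{enumerate}
\item[(A1)] (Gibbs.) If $g\ge0$ and $\sum_yg(y\mid z)\le1$ for all $z$, then
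$H[Y\mid Z]\le\E[-\log g(Y\mid Z)]$.

\item[(A2)] (Pinsker, with Jensen.)
$\E\,\|\Prob(Y\in\cdot\mid Z,V)-\Prob(Y\in\cdot\mid Z)\|_1
\le\sqrt{2I[Y;V\mid Z]}$.

\item[(A3)] Let $e$ be the least probability of error in guessing $Y$ from $Z$.
Then $e\le H[Y\mid Z]$, because the entropy of a distribution is at least
$-\log$ of its largest mass, and $-\log x\ge1-x$ on $(0,1]$. If $Y$ takes $n$
values, then $H[Y\mid Z]\le H_2(e)+e\log n$ (Fano).

\item[(A4)] Let $Y$ take $n$ values, and let $(Y,Z)$ have law
$(1-\varepsilon)\nu+\varepsilon\nu'$. Then $H[Y\mid Z]$ differs from its value
under $\nu$ by at most $H_2(\varepsilon)+\varepsilon\log n$, however many values
$Z$ takes. This follows by also conditioning on which component was used.

\item[(A5)] (Ville.) A nonnegative supermartingale that starts at one ever
exceeds $1/\alpha$ with probability at most $\alpha$.
\end{enumerate}

\begin{thebibliography}{99}

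\bibitem[arXiv:2612.33578(2026)]{Stable26}
Stable reconstruction of finite-state $\epsilon$-machines from block
distributions. Preprint, arXiv:2612.33578, 2026.

\bibitem[Birg\'e and Massart(2007)]{BM07}
L. Birg\'e and P. Massart. Minimal penalties for Gaussian model selection.
\emph{Probability Theory and Related Fields}, 138:33--73, 2007.

\bibitem[Cover and Thomas(1991)]{CT91}
T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}. Wiley, 1991.

\bibitem[Crutchfield and Young(1989)]{CY89}
J. P. Crutchfield and K. Young. Inferring statistical complexity.
\emph{Physical Review Letters}, 63:105--108, 1989.

\bibitem[D\c{e}bowski(2020)]{D20}
{\L}. D\c{e}bowski. Bounds for algorithmic mutual information and a unifilar
order estimator. arXiv:2011.12845, 2020.

\bibitem[Feder et~al.(1992)]{FMG92}
M. Feder, N. Merhav, and M. Gutman. Universal prediction of individual sequences.
\emph{IEEE Transactions on Information Theory}, 38:1258--1270, 1992.

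\bibitem[Grassberger(1986)]{Grassberger86}
P. Grassberger. Toward a quantitative theory of self-generated complexity.
\emph{International Journal of Theoretical Physics}, 25:907--938, 1986.

\bibitem[Grassberger(2017)]{Grassberger17}
P. Grassberger. Some comments on computational mechanics, complexity measures,
and all that. arXiv:1708.03197, 2017.

\bibitem[Han et~al.(2024)]{HJW24}
Y. Han, T. Jiang, and Y. Wu. Prediction from compression for models with infinite
memory, with applications to hidden Markov and renewal processes.
In \emph{Conference on Learning Theory}, 2024.

\bibitem[Haslinger et~al.(2010)]{HKS10}
R. Haslinger, K. L. Klinkner, and C. R. Shalizi. The computational structure of
spike trains. \emph{Neural Computation}, 22:121--157, 2010.

\bibitem[Kieffer(1993)]{Kieffer93}
J. C. Kieffer. Strongly consistent code-based identification and order estimation
for constrained finite-state model classes.
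\emph{IEEE Transactions on Information Theory}, 39:893--902, 1993.

\bibitem[L\"ohr(2009)]{Lohr09}
W. L\"ohr. Properties of the statistical complexity functional and partially
deterministic HMMs. \emph{Entropy}, 11:385--401, 2009.

\bibitem[Marton and Shields(1994)]{MS94}
K. Marton and P. C. Shields. Entropy and the consistent estimation of joint
distributions. \emph{Annals of Probability}, 22:960--977, 1994. Correction,
24:541--545, 1996.

\bibitem[Merhav et~al.(1989)]{MGZ89}
N. Merhav, M. Gutman, and J. Ziv. On the estimation of the order of a Markov
chain and universal data compression.
\emph{IEEE Transactions on Information Theory}, 35:1014--1019, 1989.

\bibitem[Ryabko(1988)]{Ryabko88}
B. Ya. Ryabko. Prediction of random sequences and universal coding.
\emph{Problems of Information Transmission}, 24:87--96, 1988.

\bibitem[Sagan and Weissman(2024)]{SW24}
N. Sagan and T. Weissman. A family of LZ78-based universal sequential probability
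assignments. arXiv:2410.06589, 2024.

\bibitem[Shalizi and Crutchfield(2001)]{SC01}
C. R. Shalizi and J. P. Crutchfield. Computational mechanics: Pattern and
prediction, structure and simplicity. \emph{Journal of Statistical Physics}, 104,
2001. arXiv:cond-mat/9907176.

\bibitem[Shalizi and Shalizi(2004)]{SS04}
C. R. Shalizi and K. L. Shalizi. Blind construction of optimal nonlinear
recursive predictors for discrete sequences. In \emph{Uncertainty in Artificial
Intelligence}, 2004. arXiv:cs/0406011.

\bibitem[Shalizi et~al.(2002)]{SSC02}
C. R. Shalizi, K. L. Shalizi, and J. P. Crutchfield. An algorithm for pattern
discovery in time series. arXiv:cs/0210025, 2002.

\bibitem[Sharan et~al.(2018)]{SKLV18}
V. Sharan, S. Kakade, P. Liang, and G. Valiant. Prediction with a short memory.
In \emph{ACM Symposium on Theory of Computing}, 2018.

\bibitem[Still et~al.(2010)]{SCE10}
S. Still, J. P. Crutchfield, and C. J. Ellison. Optimal causal inference:
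Estimating stored information and approximating causal architecture.
\emph{Chaos}, 20:037111, 2010.

\bibitem[Strelioff and Crutchfield(2014)]{StC14}
C. C. Strelioff and J. P. Crutchfield. Bayesian structural inference for hidden
processes. \emph{Physical Review E}, 89:042119, 2014.

\bibitem[Vapnik(2000)]{Vapnik00}
V. N. Vapnik. \emph{The Nature of Statistical Learning Theory}. Springer, second
edition, 2000.

\bibitem[Wieczy\'nski(2026)]{W26}
P. Wieczy\'nski. Identifiability of finite-state $\epsilon$-machines from finite
summaries. arXiv:2609.06735, 2026.

\bibitem[Yang and Barron(1999)]{YB99}
Y. Yang and A. Barron. Information-theoretic determination of minimax rates of
convergence. \emph{Annals of Statistics}, 27:1564--1599, 1999.

\bibitem[Ziv and Lempel(1978)]{ZL78}
J. Ziv and A. Lempel. Compression of individual sequences via variable-rate
coding. \emph{IEEE Transactions on Information Theory}, 24:530--536, 1978.

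\end{thebibliography}

\end{document}
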